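# A Superpolynomial Streaming Pass Lower Bound for High-Accuracy Wasserstein Distributionally Robust Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust logistic regression (DRLR) differs from regularized logistic regression by one hinge term per sample. We ask how many passes over the data this term costs. We consider algorithms that scan $N$ samples in $\mathbb R^n$, forward or backward in a fixed worst-case order, and carry a bounded memory from one sample to the next. Computation and per-sample storage are free.

Let the features lie in the unit $\ell_1$- or $\ell_2$-ball, and let the radius $\epsilon$ and the label price $\kappa$ satisfy $0<2\epsilon<\kappa<1$. We prove that no algorithm with memory $\mathrm{poly}(n,\log N,\log\frac1\delta)$ reaches accuracy $\delta$ in $\mathrm{poly}(n,\log N)\cdot\log^{1-c}\frac1\delta$ passes, for any $c>0$. Linear convergence is therefore essentially the best uniform guarantee in this model. At sufficiently high accuracy, the required number of passes can be as large as $(n\log N)^{\Omega(\log(n\log N))}$. The hard data have $O(\log\frac1\delta)$ bits per entry, and the same lower bounds hold for $\ell_1$-regression.

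In contrast, $O(\log N+\log\log\frac1\delta)$ passes suffice for all other fixed $\epsilon,\kappa>0$, and linear programs are known to be solvable exactly in $O(n\log N)$ passes.

## 1 Introduction

Distributionally robust optimization is often presented as a principled form of regularization. Its use on large data sets depends on whether robust models can be trained as cheaply as regularized ones. A basic test case is the DRLR model of Shafieezadeh-Abadeh, Mohajerin Esfahani and Kuhn [17].

Given samples $(\hat x_i,\hat y_i)\in\mathbb R^n\times\{\pm1\}$, put $z_i=\hat y_i\hat x_i$ and $h(u)=\log(1+e^{-u})$. Suppose that moving a feature vector costs its displacement in a norm $\|\cdot\|$ and that flipping a label costs $\kappa$. By [17], the worst expected log-loss of $\beta$ over the Wasserstein ball of radius $\epsilon$ is

$$
J(\beta)=\min_{\lambda\ge\|\beta\|_*}F(\lambda,\beta),\qquad 
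F(\lambda,\beta)=\lambda\epsilon+\frac1N\sum_{i=1}^N\Big(h(z_i^T\beta)+(z_i^T\beta-\lambda\kappa)_+\Big).
\tag{1.1}
$$

We call $\beta$ *$\delta$-optimal* if $J(\beta)\le\min J+\delta$.

Li, Huang and So [10] solve (1.1) by a search over $\lambda$ wrapped around a linearized proximal ADMM (LP-ADMM). Each iteration is one pass over the data. They prove a sublinear rate, observe much faster convergence with a growing penalty, and ask whether a practical first-order method can be proved to converge linearly. Later work includes the variance-reduced methods of [18].

We study the other side of their question: can a method that works in passes be *faster* than linear? There is good reason to expect so, because each ingredient of (1.1) has a close relative that is easy.

- Without the hinges, a Newton-type method needs only $O(\log N+\log\log\frac1\delta)$ passes (Proposition 5.1).
- A linear program with $n$ variables and $N$ constraints can be solved exactly in $O(n\log N)$ passes while storing $\mathrm{poly}(n,\log N)$ constraints, whatever their bit length. This result of Assadi, Karpov and Zhang [3] builds on Clarkson's algorithm [6].

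One might therefore hope to find the active hinges in $\mathrm{poly}(n,\log N)$ passes and finish with Newton steps. Our main result shows that this is impossible. The model of computation is given in Definition 2.1.

**Theorem 1.1.** *Fix $0<2\epsilon<\kappa<1$, and let $\|\cdot\|$ be the $\ell_1$- or $\ell_2$-norm. There is a constant $C=C(\epsilon,\kappa)$ such that the following holds for all integers $k\ge6$, $r\ge1$ and $s\ge k^r$. There is a distribution over ordered data sets with $\|\hat x_i\|\le1$ and*

$$
n=kr+2,\qquad N\le s^{C3^r},
$$

*on which every algorithm with $s$ bits of memory and at most $k^r/4$ passes finds a $\delta$-optimal point with probability less than $1/3$, where $\delta=s^{-Crk^r}$. The entries of the data have $O(\log\frac1\delta)$ bits.*

**Corollary 1.2.** *In the setting of Theorem 1.1, write $L=\log\frac1\delta$.*

*(a) Fix $A\ge2$ and $\nu>0$. For all large $L$, there are instances with $n=O(\log L)$ and $\log N\le L^\nu$ that require $\Omega(L/\log^2L)$ passes with memory $L^A$. On these instances $O(L\log L)$ passes suffice. Hence, for any $c>0$, no algorithm with memory $\mathrm{poly}(n,\log N,L)$ has a pass bound of the form $\mathrm{poly}(n,\log N)\,L^{1-c}$.*

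*(b) Fix integers $A\ge r\ge1$. For infinitely many $n$, there are instances with $N=\mathrm{poly}(n)$ and $L=O(n^r\log n)$ that require $\Omega(n^r)$ passes with memory $n^A$.*

*(c) There is an infinite family of sizes and accuracies on which every algorithm with memory $\mathrm{poly}(n,\log N,L)$ requires $(n\log N)^{\Omega(\log(n\log N))}$ passes.*

To our knowledge, no superpolynomial pass lower bound was known for DRLR or for $\ell_1$-regression. The closest result is in [3]: solving two-dimensional linear programs in $T$ passes requires memory $\Omega(N^{1/(2T)}/T^3)$. That bound yields at most logarithmically many passes. The lower bounds in [2, 5, 7] for support vector machines and linear prediction concern one pass. The classical $\Omega(n\log\frac1\delta)$ bound [13] concerns black-box access to the objective and does not apply to algorithms that read the samples. Streaming interior-point methods [11] have pass counts proportional to $\log\frac1\delta$. For linear programs this dependence can be removed [3], and our result shows that for sums of hinges it cannot.

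The reason for the difference is that a constraint announces on which side of it the optimum lies, whereas a hinge does not. The side is determined by the balance of all the gradients. We use this to make the low-order digits of the gradient of one group of hinges locate the optimum relative to the next group. Each such step consumes one coordinate, which gives about $n$ passes.

To go further, we reuse coordinates by placing a much smaller copy of the instance at the solution of the previous copy. The position of the new copy would give that solution away, so we hide the copy among decoys with the help of one fresh coordinate. In this way, $k$ new coordinates *multiply* the number of passes by $k$.

Several ingredients come from earlier work. The sequential structure is that of pointer chasing and pass elimination [14, 9], and conditioning on a prefix comes from round elimination [12]. Hiding a common index among many parts of a stream follows the lower bounds for frequency moments [1, 4]. Our comparison of likelihoods resembles the H-coefficient technique [15], and we borrow the word "lock" from time-lock puzzles [16]. The new parts are the recursive reuse of coordinates and the composition theorem that supports it.

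## 2 Preliminaries

**Definition 2.1 (Pass algorithm).** The input is a list of items stored in a fixed order. A randomized *controller* has unlimited memory and computing power. In each pass it chooses a direction and an initial state, and it broadcasts an arbitrary instruction. A state of $s$ bits, the *memory*, then travels through the list in that direction. Each item replaces the state by an arbitrary function of its position, its content, and all instructions and states it has received so far. The controller receives the final state.

The controller's *view* consists of its coins, its side input (if any) and these final states. Its output is a function of its view. All maps are measurable.

This model contains ordinary multi-pass streaming. It also allows unlimited private storage next to each sample, such as the split variables and multipliers of LP-ADMM. It therefore covers finite-precision implementations of LP-ADMM with any penalty schedule and any search over $\lambda$. It also covers Newton and interior-point methods that accumulate their $n\times n$ systems over the samples. It does not cover sorting, reshuffling or unrestricted random access.

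**Assumption 2.2.** The norm $\|\cdot\|$ is the $\ell_1$- or $\ell_2$-norm, and $\|z_i\|\le1$ for all $i$.

We write $\mathbb T$ for $[0,1)$ with addition modulo $1$. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the chain rule for mutual information. The letter $C$ denotes constants that depend only on $\epsilon$ and $\kappa$.

## 3 Lower-Bound Framework

The proof has two steps. In this section we embed $\ell_1$-regression in DRLR, one row at a time. In Section 4 we construct hard instances of $\ell_1$-regression.

Let $G(x)=\sum_{i=1}^m|a_i^Tx+b_i|$ on $\mathbb R^d$, where $\|a_i\|_1+|b_i|\le1-\kappa$. Put $N=\lceil m\kappa/\epsilon\rceil\ge2m$. For $t\in(0,1]$, form the data set in $\mathbb R^{d+1}$ consisting of the pairs

$$
z_i^\pm=(\kappa,0)\pm(tb_i,a_i),\qquad i=1,\dots,m,
\tag{3.1}
$$

followed by $N-2m$ copies of $(\kappa,0)$. These data satisfy Assumption 2.2.

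**Proposition 3.1.** *Let $0<2\epsilon<\kappa<1$, and suppose that $G$ has a minimizer $x^\circ$ with $\|x^\circ\|_1\le1$. If $t\le1/C$, then every $t^2$-optimal point $\beta=(\beta_0,\beta')$ for these data satisfies $\beta_0>0$ and*

$$
G\big(\beta'/(t\beta_0)\big)\le\min G+CN\sqrt t .
$$

*Proof.* The convex function $\varphi(u)=\epsilon u+h(\kappa u)$ is minimized at $\lambda_0=\kappa^{-1}\log(\kappa/\epsilon-1)>0$, and $\varphi''(\lambda_0)>0$. Put $v_i=tb_i\beta_0+a_i^T\beta'$.

The mean of the data is $(\kappa,0)$, so the average log-loss is at least $h(\kappa\beta_0)$. The two hinges of pair $i$ sum to at least $|v_i|-\kappa(\lambda-\beta_0)$. Since $\lambda\ge\beta_0$ and $m\kappa/N\le\epsilon$, we get

$$
J(\beta)\ge\varphi(\beta_0)+\frac1N\sum_i|v_i|.
\tag{3.2}
$$

Next, consider the feasible point $\beta=\lambda_0(1,tx^\circ)$, $\lambda=\lambda_0(1+t^2)$. Here $|v_i|\le t\lambda_0$. The hinges of pair $i$ sum to at most $|v_i|$, and its log-losses sum to at most $2h(\kappa\lambda_0)+v_i^2/4$. The remaining hinges vanish. Hence

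$$
\min J\le\varphi(\lambda_0)+t\lambda_0G(x^\circ)/N+Ct^2.
\tag{3.3}
$$

Now let $\beta$ be $t^2$-optimal. Since $G(x^\circ)\le N$, (3.2) and (3.3) give $\varphi(\beta_0)-\varphi(\lambda_0)\le Ct$. Thus $|\beta_0-\lambda_0|\le C\sqrt t$. With $x=\beta'/(t\beta_0)$, the same two inequalities give $\beta_0G(x)\le\lambda_0G(x^\circ)+CNt$. Dividing by $\beta_0$ completes the proof. ∎

## 4 Locks for $\ell_1$-Regression and Their Analysis

Fix $k\ge6$, $r\ge1$ and $s\ge k^r$. Put $d=kr+1\le2s$ and $\zeta=s^{-5}$. We first describe an information-theoretic object and then give it a geometric meaning. Omitted proofs are in Appendix A.

**Definition 4.1 (Lock).** Let $\Sigma$ be a finite power of $\mathbb T$. A *lock* of length $P$ consists of a random seed $\rho$, a key $K(\rho)$, and a list $X(\rho,\omega)\in\Sigma^P$ for each message $\omega\in\mathbb R^d$. It is a *$(T,\xi)$-lock* if the following hold.

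- **(L1)** For every $\omega$ and $p$, the symbol $X_p(\rho,\omega)$ is uniform on $\Sigma$.
- **(L2)** Consider any algorithm with memory $s$ that receives the key and makes at most $T$ passes over the list. Its views under any two messages are within total variation distance $\xi$.

**Chaining.** Given a lock of length $P$, put $M=P^2s^{10}$. We define a new lock over $\Sigma\times\mathbb T$. For each $j\in[k]$, its seed contains the following independent objects:

- a seed $\rho_j$ of the given lock;
- a uniform index $q_j\in[M]$ and a uniform mask $m_j\in\mathbb T$;
- uniform decoys $Y_{j,p,q}\in\Sigma\times\mathbb T$ for $p\in[P]$ and $q\in[M]$.

The $j$-th *header* is $\big(K(\rho_j),\,q_j,\,(Y_{j,p,q})_{p\in[P],\,q<q_j}\big)$. The new key is the first header. For $j<k$, let $\omega_j$ be a function of header $j+1$. Let $\omega_k$ be a function of the new message $\omega$. Put $X_{j,p}=X_p(\rho_j,\omega_j)$, and let $\phi_{j,p}$ be a real function of $X_{j,p}$ and $\rho_1,\dots,\rho_{j-1}$. Position $(j,p,q)$ of the new list holds

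$$
\begin{cases}
(X_{j,p},\ m_j+\phi_{j,p}\bmod 1)&\text{if }q=q_j,\\
Y_{j,p,q}&\text{otherwise.}
\end{cases}
$$

We call the symbols with $q=q_j$ *planted*. The $M$ positions with given $(j,p)$ are consecutive and form a *block*. The blocks $(j,1),\dots,(j,P)$ are consecutive and form *stage* $j$. All odd stages are stored before all even stages.

**Proposition 4.2.** *Chain a $(T,\xi)$-lock, using any functions $\omega_j$ and $\phi_{j,p}$ of the above form. Put $D_j=\max\{jT,\lfloor(j-1)/2\rfloor\}$ and $\xi^+=2k(\xi+s^{-4})$, and assume $D_k\le s$. Then the following hold.*

*(a) The result is a $(D_k,\xi^+)$-lock.*

*(b) Fix any message. Suppose that an algorithm with memory $s$ receives the key, makes at most $D_{k-1}$ passes and outputs at most six indices. Then $q_k$ is among them with probability at most $6/M+\xi^+$.*

**Geometric realization.** Name the coordinates of $\mathbb R^d$ as $x_0$ and $x_{\ell,j}$, where $\ell\in[r]$ is the *level* of the coordinate and $j\in[k]$. We construct locks of levels $0,\dots,r$, each with the following data:

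- a weight $w_p$ for each position $p$;
- an affine function $f_{p,X}(x)=a_{p,X}^Tx-b_{p,X}$ for each position $p$ and symbol $X$;
- a point $x^\circ$ determined by the seed, and a vector $g(K)$ determined by the key;
- a set of *good* seeds, and two numbers $\gamma$ and $\theta$.

*Level $0$.* Let $P=1$ and $\Sigma=\mathbb T^d$. The seed and the key are the same uniform $U\in\mathbb T^d$, and the only symbol is $U+\omega\bmod1$. This is a $(0,0)$-lock. Put

$$
f_{1,X}(x)=(e_0+X)^Tx+1,\quad w_1=1,\quad x^\circ=0,\quad g(U)=e_0+U,\quad\gamma=1,\quad\theta=\zeta .
$$

The seed is good if $U\in[\zeta,1-\zeta)^d$.

*From level $\ell$ to level $\ell+1$.* We chain the lock of level $\ell$ and mark new quantities by a superscript $+$. Set

$$
H=8kM,\quad \eta_1=\frac{\zeta}{3kH},\quad \eta_{j+1}=\frac{\gamma\eta_j}{24},\quad
\gamma^+=\frac{\gamma\eta_k}2,\quad \alpha=\frac{\gamma^+}2,\quad W=\frac{\alpha\theta}{6PM},\quad\theta^+=W^k,
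$$

except that $\eta_j=\eta_1$ for all $j$ when $\ell=0$. Let $L_j$ be the invertible linear map with

$$
(L_jx)_0=x_0+x_{\ell+1,j},\qquad (L_jx)_{\ell+1,i}=\alpha x_{\ell+1,i}\quad(i\in[k]),
$$

which fixes all other coordinates. Position $(j,p,q)$ gets weight $W^{j-1}w_p$. A symbol $(X,c)$ at this position encodes

$$
f(x)=a^TL_jx-\eta_jb-a_0\,\frac{3q+c}{H},\qquad (a,b)=(a_{p,X},b_{p,X}).
\tag{4.1}
$$

Let $x_j^\circ$ be the point determined by $\rho_j$, and define

$$
x^{\circ+}=\sum_{j=1}^k\Big(\eta_jx_j^\circ+\frac{3q_j+m_j}{H}\,e_{\ell+1,j}\Big),\qquad
\phi_{j,p}=\frac H{a_0}\,a^T\sum_{i<j}\eta_ix_i^\circ\quad\text{with }a=a_{p,X_{j,p}}.
\tag{4.2}
$$

Header $j$ determines the vector

$$
g_j=L_j^T\Big(g(K(\rho_j))+\sum_p\sum_{q<q_j}w_p\,a_{p,Y_{j,p,q}}\Big),
$$

where the last component of $Y_{j,p,q}$ is ignored. Finally, put

$$
\omega_j=-WL_j^{-T}g_{j+1}\ \ (j<k),\qquad \omega_k=W^{1-k}L_k^{-T}\omega,\qquad g(K^+)=g_1.
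\tag{4.3}
$$

The new seed is good if every $\rho_j$ is good and every $m_j$ lies in $[\zeta,1-\zeta)$.

**Proposition 4.3.** *The lock of level $\ell$ has the following properties.*

*(a) Every encoded function has $a_0\in[1,2]$, $a\in[0,3]^d$ and $|b|\le1$. The entries of $a$ at levels above $\ell$ are at most $1$. Moreover, $\theta\le w_p\le1$, $\|g(K)\|_\infty\le3P$ and $\|x^\circ\|_1\le1$, and $x^\circ$ is supported on levels $1,\dots,\ell$.*

*(b) Let the seed be good and $\|\omega\|_\infty\le\theta$. Then the functions $f_1,\dots,f_P$ encoded by the list satisfy*

$$
|f_p(x^\circ)|\ge\gamma\ \text{ for all }p,\qquad \sum_{p:\,f_p(x^\circ)>0}w_p\nabla f_p=g(K)+\omega .
$$

*(c) At level $r$, we have $P\le s^{6\cdot3^r}$ and $\gamma\theta\ge s^{-O(rk^r)}$, and the seed is good with probability at least $0.97$.*

For a good seed and $\omega=0$, part (b) says that $x^\circ$ minimizes $\sum_pw_p(f_p(x))_+-g(K)^Tx$. Finding $x^\circ$ reveals $q_k$, which Proposition 4.2(b) forbids. This leads to the following theorem.

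**Theorem 4.4.** *There are $m\le s^{O(3^r)}$, $\Delta\ge s^{-O(rk^r)}$, a random list of $m$ rows $(a_i,b_i)\in\mathbb R^{d}\times\mathbb R$ with $\|a_i\|_1+|b_i|\le1$, and an event $\mathcal G$ of probability at least $0.97$, such that the following hold for $G(x)=\sum_i|a_i^Tx+b_i|$.*

*(a) On $\mathcal G$, the function $G$ has a minimizer in the unit $\ell_1$-ball.*

*(b) For every algorithm with memory $s$ and at most $k^r/4$ passes, the probability that $\mathcal G$ holds and the output $x$ satisfies $G(x)\le\min G+\Delta$ is at most $0.06$.*

*Proof of Theorem 1.1.* Multiply the rows in Theorem 4.4 by $1-\kappa$ and apply (3.1). Choose $t\ge s^{-Crk^r}$ small enough that Proposition 3.1 applies with error at most $(1-\kappa)\Delta$.

Round every sample toward zero, with $\ell_1$-error at most $\epsilon t^2/8$. This changes $J(\beta)$ by at most $\epsilon t^2\|\beta\|_*/4$. We have $J(0)=\log2$, and every point with objective value at most $1$ satisfies $\|\beta\|_*\le1/\epsilon$. Hence a $t^2/2$-optimal point for the rounded data is $t^2$-optimal for the original data. Choose the constant in the theorem so that $\delta\le t^2/2$.

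Each row can simulate its two samples, and the controller can simulate the copies of $(\kappa,0)$. A DRLR algorithm thus becomes a regression algorithm with the same memory and number of passes. Its success probability is at most $0.03+0.06<1/3$. ∎

## 5 Comparison with Upper Bounds

The next proposition uses standard methods. It shows that the dependence on $\delta$ in Theorem 1.1 is nearly attained and that the range $2\epsilon<\kappa<1$ cannot be enlarged.

**Proposition 5.1.** *Fix $\epsilon,\kappa>0$, let Assumption 2.2 hold, and let $\delta\le1/4$. With $O(n^2\log(nN/\delta))$ bits of memory, a $\delta$-optimal point can be found*

*(a) in $O(n\log\frac1\delta)$ passes, in all cases;*

*(b) with no pass, if $\epsilon\ge\kappa/2$;*

*(c) in $O(\log N+\log\log\frac1\delta)$ passes, if $\kappa\ge1$.*

*Proof of Corollary 1.2.* (a) Fix $k\ge6$ with $k^{\nu/2}\ge3$, and let $s=\lceil L^A\rceil$. Take the largest $r$ with $Crk^r\log s\le L$. Then $r=O(\log L)$, $k^r=\Omega(L/\log^2L)$ and $\log N=O(L^{\nu/2}\log L)$. Theorem 1.1 and Proposition 5.1(a) give the two bounds. For the last assertion, take $A$ large and $\nu$ small in terms of $c$ and the degrees of the polynomials.

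(b) Keep $r$ fixed, let $k$ grow, and take $s=n^A$.

(c) Let $k$ grow, and take $r=\lceil\log_3k\rceil$ and $s=2^k$. Then $n\log N=k^{O(1)}$ and $L=k^{O(\log k)}$. Thus $s$ eventually exceeds every polynomial in $n$, $\log N$ and $L$, while $k^r=k^{\Omega(\log k)}$. ∎

## 6 Conclusion and Future Work

We have shown that for bounded features and fixed $(\epsilon,\kappa)$, the streaming complexity of DRLR splits into two cases. Outside the range $2\epsilon<\kappa<1$, the dependence on accuracy is at most doubly logarithmic. Inside it, no low-memory method has a uniform guarantee substantially better than linear convergence, and the number of passes can be superpolynomially larger than for linear programming.

The result concerns worst-case orders and data whose precision grows with the target accuracy. It does not exclude eventual superlinear convergence on a fixed instance, and it does not determine the rate of LP-ADMM itself. We leave open whether the lower bound holds for randomly ordered data, and whether exact $\ell_1$-regression admits a matching quasi-polynomial upper bound.

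## Appendix A: Technical Proofs

### Proof of Proposition 4.2

The message $\omega_j$ is independent of $\rho_j$, so $X_{j,p}$ is uniform. The mask $m_j$ is independent of $(X_{j,p},\phi_{j,p})$, and $q_j$ is independent of all three. Hence every symbol of the new list is uniform, which proves (L1).

For the remaining claims, fix a message and an algorithm with at most $D_k$ passes. By conditioning on its coins, we may assume that it is deterministic. The *record* of a block is the sequence of instructions and states it has received, together with the states it has emitted.

**Step 1: A delayed experiment.** In this experiment, stage $1$ holds its real symbols and is *switched on* at time zero. Every block $(j,p)$ with $j\ge2$ initially holds $Y_{j,p,1},\dots,Y_{j,p,M}$. Stage $j$ *expires* just before its $(T+1)$-st reading after being switched on. At that moment, if $j<k$, stage $j+1$ is switched on by doing the following in each of its blocks.

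1. Keep the symbols with $q<q_{j+1}$, and put the planted symbol at $q_{j+1}$.
2. Redraw the symbols with $q>q_{j+1}$ uniformly, conditioned on the block reproducing its record so far.
3. Rebuild the private storage of the items by replaying that record.

If the conditioning event has probability zero, the block is left unchanged.

Let $t_j$ be the pass in which stage $j$ expires, with $t_j=\infty$ if it never does. Then $t_1\ge T+1$ and $t_{j+1}\ge t_j+T$. Stages $j$ and $j+2$ lie on the same side of stage $j+1$, so no pass reads $j,j+1,j+2$ in that order. Hence $t_{j+2}\ge t_j+1$. It follows that

$$
t_j>D_j .
\tag{A.1}
$$

**Step 2: The likelihood ratio.** Condition on all $\rho_j,q_j,m_j$ and on all decoys with $q<q_j$. This fixes the key and the planted symbol $v_B$ of each block $B$. The remaining symbols are independent and uniform.

Let $\pi$ be a possible collection of final records. It determines the switching times. Let $\pi_B$ be the record of $B$, and let $\pi_B^-$ be the part before the switch. If $B$ is never switched on, put $\pi_B^-=\pi_B$. Let $A_B(\pi_B;v)$ be the probability, over the symbols with $q>q_j$, that $B$ reproduces $\pi_B$ when it holds $v$ at index $q_j$. Define

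$$
\bar A_B=\int A_B(\pi_B^-;v)\,dv,\qquad R_B(v)=\frac{A_B(\pi_B^-;v)}{\bar A_B}.
$$

The run produces $\pi$ exactly when every block reproduces its record. Hence the real and delayed probabilities of $\pi$ are, respectively,

$$
\prod_BA_B(\pi_B;v_B)\qquad\text{and}\qquad\prod_B\bar A_B\,\frac{A_B(\pi_B;v_B)}{A_B(\pi_B^-;v_B)},
$$

provided that no denominator vanishes. If one vanishes, the real probability is zero. In both cases, the ratio of the real to the delayed probability equals $\prod_BR_B(v_B)$ wherever the latter probability is positive. Blocks of stage $1$ have $R_B=1$.

For nonnegative numbers, $1-\prod R_B\le\sum(1-R_B)_+$. Therefore the two joint laws of the conditioned variables and the records satisfy

$$
\mathrm{TV}(\text{real},\text{delayed})\le\sum_{j=1}^{k-1}\mathbb E\min\Big\{1,\sum_{B\text{ in stage }j+1}\big(1-R_B(v_B)\big)_+\Big\},
\tag{A.2}
$$

where the expectation is taken in the delayed experiment.

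**Step 3: The message $\omega_j$ is hidden until stage $j$ expires.** Stop the delayed experiment when stage $j$ expires or the algorithm halts. Fix every random choice except $\rho_j$, including the coins used for redrawing. This fixes $\omega_j$.

*Claim.* Replacing $\omega_j$ by any other fixed vector changes the joint law of the view and the records outside stage $j$ by at most $\xi$.

Stages after $j$ have not been switched on. Hence the stopped experiment depends on $\rho_j$ in only two ways. The key $K(\rho_j)$ enters $\omega_{j-1}$, or the new key if $j=1$. The symbol $X_{j,p}$ enters block $(j,p)$ after its switch.

We can therefore simulate the stopped experiment by an algorithm for the given lock. Its controller receives $K(\rho_j)$ and simulates everything except stage $j$ after the switch. It broadcasts the earlier records of that stage. Item $p$ uses its symbol $X_{j,p}$ to compute $\phi_{j,p}$, performs the switch of block $(j,p)$, and simulates this block from then on. Only $s$ bits pass between items, and there are at most $T$ passes. The claim follows from (L2).

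**Step 4: Bounding the ratio.** Consider the $j$-th term of (A.2). The mask $m_{j+1}$ is not used before stage $j$ expires. Averaging over it and using concavity bounds the term by $\mathbb E\Psi$, where

$$
\Psi=\min\Big\{1,\sum_{p=1}^P\int_{\mathbb T}\big(1-R_{(j+1,p)}(X_{j+1,p},c)\big)_+dc\Big\}.
$$

The shifts $\phi_{j+1,p}$, which depend on $\rho_j$, have disappeared. Thus $\Psi\in[0,1]$ is a function of the choices fixed in Step 3 and of the records of stage $j+1$. By the claim, we may replace $\omega_j$ by $0$ at a cost of $\xi$.

After this replacement, the stopped experiment does not use $q_{j+1}$ or $\rho_{j+1}$. It uses the decoys of stage $j+1$ only as the contents of that stage. Fix a block $B=(j+1,p)$ and write $Y_1,\dots,Y_M$ for its contents. Condition on all random choices except these contents, $q=q_{j+1}$ and $\rho_{j+1}$. By (L1), the symbol $v=(X_{j+1,p},c)$, with $c$ uniform, is uniform and independent of $(Y,q)$.

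Everything that $B$ receives is now determined by what it has emitted earlier. Its record is therefore a function $O$ of $Y$ that takes at most $2^{sD_k}\le2^{s^2}$ values, and

$$
R_B(v)=\frac{\Pr[O\mid Y_{<q},\,Y_q=v]}{\Pr[O\mid Y_{<q}]} .
$$

So $\mathbb E(1-R_B(v))_+$ is the expected total variation distance between the laws of $O$ given $Y_{\le q}$ and given $Y_{<q}$. By Pinsker's inequality, Jensen's inequality and the chain rule,

$$
\mathbb E\big(1-R_B(v)\big)_+\le\Big(\frac1{2M}\sum_{q=1}^MI(O;Y_q\mid Y_{<q})\Big)^{1/2}\le\frac s{\sqrt M}=\frac1{Ps^4}.
$$

Summing over the blocks and stages gives

$$
\mathrm{TV}(\text{real},\text{delayed})\le(k-1)(\xi+s^{-4}).
\tag{A.3}
$$

**Step 5: Conclusion.** By (A.1), stage $k$ does not expire within $D_k$ passes. The new message affects only $\omega_k$. By Step 3, the delayed views under two messages are within distance $\xi$. Applying (A.3) to each message proves (a).

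Within $D_{k-1}$ passes, stage $k-1$ does not expire. Replacing $\omega_{k-1}$ by $0$ changes the delayed joint law of the view and $q_k$ by at most $\xi$, and it makes them independent. Together with (A.3), this proves (b). ∎

### Proof of Proposition 4.3

Parts (a) and (b) hold at level $0$ by definition. Assume that they hold at level $\ell$.

**(a)** The gradient of (4.1) is $L_j^Ta$. It differs from $a$ only at level $\ell+1$, where its entries are $\alpha a_{\ell+1,i}+\mathbf 1_{\{i=j\}}a_0\in[0,3]$. The constant term has absolute value at most $\eta_1+8M/H\le1$. By (4.2), $\|x^{\circ+}\|_1\le k\eta_1+\frac12\le1$, and the support is as claimed. The new weights are at most $1$ and at least $W^{k-1}\theta\ge\theta^+$.

Inductively, $g(K)$ is a sum of at most $P$ gradients of encodable functions, with coefficients in $[0,1]$. Thus $g_j$ is such a sum at level $\ell+1$, with at most $PM$ terms. In particular, $\|g_j\|_\infty\le3PM\le 3P^+$.

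**(b)** We have $\|L_j^{-T}v\|_\infty\le2\|v\|_\infty/\alpha$ for all $v$. By (4.3) and the choice of $W$ and $\theta^+$, it follows that $\|\omega_j\|_\infty\le\theta$ for all $j$. The induction hypothesis therefore applies in every stage. The value of (4.1) at $x^{\circ+}$ is

$$
\frac{a_0}H\big(3(q_j-q)+m_j-c\big)+a^T\sum_{i<j}\eta_ix_i^\circ+\eta_j(a^Tx_j^\circ-b)+a^T\sum_{i>j}\eta_ix_i^\circ+E,
\tag{A.4}
$$

where $|E|\le\alpha$.

Suppose that $q\ne q_j$. The first term has the sign of $q_j-q$ and absolute value at least $2/H$. The other terms total at most $5k\eta_1\le1/H$ in absolute value. So a decoy is positive exactly when $q<q_j$, and its absolute value is at least $1/H\ge\gamma^+$.

Suppose that $q=q_j$. Since $|\phi_{j,p}|\le3kH\eta_1=\zeta$ and the seed is good, $c=m_j+\phi_{j,p}$ holds without reduction modulo $1$. The first two terms of (A.4) cancel. The fourth term is zero if $\ell=0$, and otherwise has absolute value at most $\gamma\eta_j/4$. Also $|E|\le\gamma\eta_j/4$. So the planted function has the same sign as $a^Tx_j^\circ-b$, and its absolute value is at least $\gamma\eta_j/2\ge\gamma^+$.

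The weighted gradients of the positive functions therefore sum to

$$
\sum_{j=1}^kW^{j-1}\big(g_j+L_j^T\omega_j\big).
$$

By (4.3), this telescopes to $g_1+\omega$.

**(c)** Since $P^+=kPM\le P^3s^{11}$, the length at level $\ell$ is at most $s^{11(3^\ell-1)/2}$. Let $\Gamma_\ell=\log_s(1/\gamma)$ and $\Theta_\ell=\log_s(1/\theta)$ at level $\ell$. Then $\Gamma_1=O(1)$, $\Theta_0=5$, and

$$
\Gamma_{\ell+1}\le k\Gamma_\ell+2k+O(3^\ell)\quad(\ell\ge1),\qquad
\Theta_{\ell+1}\le k\big(\Theta_\ell+\Gamma_{\ell+1}+O(3^\ell)\big).
$$

Since $k\ge6$, the first recursion gives $\Gamma_\ell=O(k^{\ell-1})$. The second then gives $\Theta_r=O(rk^r)$.

A seed of level $r$ contains $k^r$ seeds of level $0$ and at most $2k^r$ masks. It fails to be good with probability at most $k^r(2d+4)\zeta\le4(s+1)s^{-4}<0.03$. ∎

### Proof of Theorem 4.4

Take the lock of level $r$ with message $0$, and let $\mathcal G$ be the event that its seed is good. Below, $P,\gamma,\theta$ refer to level $r$, while $M,H,\eta_1,\alpha,q_k$ refer to the last chaining step. Put $u_i=1$ for the coordinates of level $r$ and $u_i=k\eta_1$ for all other coordinates. Then $|x_i^\circ|\le u_i$. Define

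$$
G(x)=\sum_pw_p\big(|f_p(x)|+|f_p(x)+4|\big)+|6P-2g(K)^Tx|+\sum_i\big(|x_i-u_i|+|x_i+u_i|\big),
$$

with the rows stored in the order written. Each symbol determines two consecutive rows, and the remaining rows depend only on the key. Hence an algorithm for $G$ is also an algorithm for the lock.

Assume $\mathcal G$, and let $\sigma_p$ be the sign of $f_p(x^\circ)$. We have $|f_p|+|f_p+4|\ge2(f_p)_++4$ and $|6P-2g(K)^Tx|\ge6P-2g(K)^Tx$. By Proposition 4.3(a), both are equalities at $x^\circ$. Proposition 4.3(b) then gives

$$
G(x)-G(x^\circ)\ge2\sum_pw_p\big(-\sigma_pf_p(x)\big)_++2\sum_i(|x_i|-u_i)_+ .
\tag{A.5}
$$

This proves (a).

Suppose that $G(x)\le G(x^\circ)+\gamma\theta$. By (A.5), $\sigma_pf_p(x)\ge-\gamma/2\ge-1/(2H)$ for all $p$, and $|x_i|\le2u_i$ for all $i$. By (4.1), a function in stage $k$ with index $q$ satisfies

$$
\Big|f(x)-a_0\Big(x_{r,k}-\frac{3q+c}H\Big)\Big|\le6dk\eta_1+2k\alpha+\eta_1\le\frac{3d\zeta}H\le\frac1{2H}.
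$$

If $1<q_k<M$, apply this to decoys with indices $q_k-1$ and $q_k+1$. Their signs at $x^\circ$ are positive and negative, respectively, so $|Hx_{r,k}-3q_k|\le5$. Thus $x$ determines a set of at most six indices, including $1$ and $M$, that contains $q_k$.

By Proposition 4.2(a), the lock of level $\ell\ge1$ is a $(T_\ell,\xi_\ell)$-lock with

$$
\frac{k^\ell}3\le T_\ell=\Big\lfloor\frac{k-1}2\Big\rfloor k^{\ell-1}\le s,\qquad
\xi_\ell=s^{-4}\sum_{i=1}^\ell(2k)^i\le2s^{-2}.
$$

In the last chaining step we have $D_{k-1}\ge k^r/4$. For $r=1$ this follows from $\lfloor(k-2)/2\rfloor\ge k/4$, and for $r\ge2$ from $(k-1)/3\ge k/4$. Proposition 4.2(b) now bounds the probability in (b) by $6/M+2s^{-2}<0.06$.

Finally, divide all rows by $6P(d+1)$ and take $\Delta=\gamma\theta/(6P(d+1))$. The bounds on $m$ and $\Delta$ follow from Proposition 4.3(c). ∎

### Proof of Proposition 5.1

**(a)** The convex body $\mathcal K=\{(\lambda,\beta):\|\beta\|_*\le\lambda\le1/\epsilon\}$ contains a minimizer of $F$, and $0\le F\le C$ on $\mathcal K$. Within the memory bound, one pass computes $F$ at a given point to within $\delta/8$. It also computes a vector that satisfies the subgradient inequality on $\mathcal K$ to within $\delta/4$. If this vector is zero, we stop.

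Otherwise we use it to cut the current body at its centroid. By Grünbaum's theorem [8], at most a fraction $1-1/e$ of the volume remains. Consider the copy of $\mathcal K$ shrunk by the factor $\delta/(4C)$ about a minimizer. After $O(n\log\frac1\delta)$ cuts, some point of this copy has been removed, and the query that removed it has gap at most $\delta/2$. We return the query with the smallest computed value.

**(b)** For all $u$,

$$
h(u)+(u-\lambda\kappa)_+\ge h(u)+\frac{u-\lambda\kappa}2\ge\log2-\frac{\lambda\kappa}2 .
$$

Hence $J\ge\log2=J(0)$ when $\epsilon\ge\kappa/2$.

**(c)** The hinges vanish, so $J(\beta)=\epsilon\|\beta\|_*+\frac1N\sum_ih(z_i^T\beta)$. We work on the ball $\|\beta\|_*\le1/\epsilon$, which contains a minimizer $\beta^*$. On the corresponding margins, $\mu\le h''\le\frac14$ and $|h'''|\le1$, where $\mu=h''(1/\epsilon)$. Put $|v|_Z^2=\frac1N\sum_i(z_i^Tv)^2$. The gap $e=J(\beta)-J(\beta^*)$ satisfies $e\ge\frac\mu2|\beta-\beta^*|_Z^2$. We may assume $\delta\le\mu^3/(16N)$.

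We use two upper models of $J(\beta+v)$. Each is obtained in one pass and minimized over the ball.

- The first linearizes the log-loss and adds $\frac18|v|_Z^2$. Its value at $v=2\mu(\beta^*-\beta)$ shows that the new gap satisfies $e^+\le(1-\mu)e$.
- The second uses the quadratic Taylor polynomial and adds $\frac{\sqrt N}6|v|_Z^3$. It exceeds $J$ by between $0$ and $\frac{\sqrt N}3|v|_Z^3$. Its value at $v=\beta^*-\beta$ shows that $e^+\le(N/\mu^3)^{1/2}e^{3/2}$.

The memory bound allows both models to be computed to uniform accuracy $\mu\delta/4$. This adds at most $\mu\delta/2$ to each recursion.

After $O(\log N)$ steps with the first model, $E=4Ne/\mu^3$ is at most $1/4$. Each subsequent step with the second model gives either $e^+\le\delta$ or $E^+\le E^{3/2}$. Hence $O(\log\log\frac1\delta)$ further passes suffice. ∎
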